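# Sharp Error Bounds for Convex Polynomial Constraints over Semidefinite and Hyperbolicity Cones and Applications to Exact Penalization in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex vector optimization problems over a polyhedron in $R^n$ with a feasible constraint $g(x)\in -K$. Here, $g$ is a $K$-convex polynomial map of degree at most $k$, and $K$ is the cone of positive-semidefinite $m\times m$ matrices or any other hyperbolicity cone of degree $m$. Without a constraint qualification, we prove a Hölder error bound on bounded sets with exponent $\alpha=k^{-\min\{n,m\}}$ for $k\ge2$ and $\alpha=2^{-\min\{n,m-1\}}$ for $k=1$. This exponent is best possible for all $k,n,m$. It determines the order of exact penalization. Suppose that the objectives are Lipschitz on bounded sets, the weakly efficient set is nonempty and compact, and the penalty function is bounded below. Then a penalty of order $\gamma\le\alpha$ reproduces both the efficient and the weakly efficient sets for a finite parameter, and no larger order does so for the whole class. For $\gamma>\alpha$, we obtain the sharp rate at which penalized solutions approach the feasible set. A weaker explicit exponent is proved for every semialgebraic closed convex cone with nonempty interior.

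**Key Words.** Cone constraints, error bounds, convex polynomials, hyperbolicity cones, efficient solutions, exact penalization.

## 1. Introduction and Preliminaries

Let $Y$ be a finite-dimensional normed space, and let $K\subset Y$ be a closed convex cone with nonempty interior. The space $R^n$ carries the Euclidean norm. Inequalities in $R^l$, strict or not, are read componentwise, and $e=(1,\dots,1)\in R^l$. The letter $c$ denotes positive constants that may change from line to line.

**Definition 1.1.** A map $g:R^n\to Y$ is $K$-convex on a convex set $X$ if
$$tg(x)+(1-t)g(x')-g(tx+(1-t)x')\in K,\qquad \forall x,x'\in X,\ t\in[0,1].$$

We study the problem
$$\text{(P)}\qquad \min\ f(x),\quad\text{s.t.}\quad x\in X,\quad g(x)\in-K.$$
The following assumptions are in force throughout. The set $X\subset R^n$ is a polyhedron, possibly $R^n$. The components $f_1,\dots,f_l$ of $f$ are convex on $X$ and Lipschitz on its bounded subsets. The map $g$ is polynomial of degree at most $k$, where $k\ge1$, and is $K$-convex on $X$. The feasible set $X_0$ is nonempty. We write
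$$d(x)=\operatorname{dist}(g(x),-K).$$

**Definition 1.2.** A point $x^*\in X_0$ is weakly efficient if no $x\in X_0$ satisfies $f(x)<f(x^*)$. It is efficient if no $x\in X_0$ satisfies $f(x)\le f(x^*)$ and $f(x)\ne f(x^*)$. These points form the sets WE and E, respectively.

**Definition 1.3.** Let $\chi$ be a homogeneous polynomial of degree $m\ge1$ on $Y$ with $\chi(u)=1$. It is hyperbolic in the direction $u$ if, for every $y\in Y$,
$$\chi(y+su)=\prod_{i=1}^m(s+\lambda_i(y))$$
with real numbers $\lambda_i(y)$, the eigenvalues of $y$. The set of points whose eigenvalues are all nonnegative is called a hyperbolicity cone of degree $m$.

The model includes the following cases.

(i) The cone $K=R^m_+$ is a hyperbolicity cone of degree $m$. It gives $m$ convex polynomial inequalities. Affine constraints can be placed in $X$, where they do not count toward $m$.

(ii) The positive-semidefinite cone $K=S^m_+$ is the hyperbolicity cone of the determinant. It gives nonlinear convex semidefinite programs.

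(iii) Products of second-order cones, and all symmetric cones, are hyperbolicity cones.

(iv) The cone of polynomials of bounded degree that are nonnegative on $[0,1]$ is semialgebraic. It gives convex semi-infinite programs.

Huang, Yang, and Teo (Ref. 1) studied the penalty functions
$$p_\gamma(x,r)=f(x)+r\,d(x)^\gamma e,\qquad x\in X, \tag{1}$$
of arbitrary order $\gamma>0$. They assumed that WE is nonempty and compact and that, for some $\bar r>0$ and $m_0\in R$,
$$p_\gamma(x,\bar r)\ge m_0e,\qquad\forall x\in X. \tag{2}$$
Their conclusions concern the limit $r\to+\infty$ and are the same for every $\gamma$. However, the purpose of an order $\gamma<1$ is to recover the solutions with a finite $r$ when constraint qualifications fail (Ref. 2). This raises the question of how small $\gamma$ must be. It amounts to finding the best exponent in an error bound $\operatorname{dist}(x,X_0)\le c\,d(x)^\alpha$.

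For affine $g$ and $K=S^m_+$, the answer is Sturm's theorem (Ref. 3). Lourenço extended it to symmetric cones (Ref. 4), and explicit constants were studied recently in Ref. 5. Hyperbolicity cones are known to be amenable (Ref. 6), but that property alone does not supply an exponent. Convex quadratic inequalities were treated by Wang and Pang (Ref. 7). For convex polynomial inequalities, Borwein, Li, and Yao (Ref. 8) obtained
$$1/\alpha\le\min\left\{\frac{(2k-1)^n+1}{2},\ \binom{n-1}{\lfloor (n-1)/2\rfloor}k^n\right\},$$
whereas the standard example requires only $k^n$. For polynomial matrix inequalities, the explicit bounds that we know come from general Łojasiewicz inequalities (Refs. 9–10). They do not use convexity, and they deteriorate when either $n$ or $m$ grows.

We prove that the best exponent valid for all hyperbolicity cones of degree $m$ is
$$\alpha(k,n,m)=\begin{cases}k^{-\min\{n,m\}},&k\ge2,\\ 2^{-\min\{n,m-1\}},&k=1.\end{cases} \tag{3}$$
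It is already best possible for $S^m_+$. For instance, every feasible convex quartic $3\times3$ matrix inequality has exponent $1/64$, whatever the number of variables. Formula (3) closes the gap left in Ref. 8. For $k=1$, it extends the worst-case form of Sturm's bound to hyperbolic programming. For general semialgebraic cones, we obtain a smaller explicit exponent, which is still bounded away from zero independently of $n$. Section 3 applies these bounds to (1).

The proof follows the pattern of facial reduction (Refs. 3 and 11), but it works with subspaces that need not be spanned by faces. They are supplied by Proposition 2.2, which is related in spirit to Schulz's normal form for smooth convex functions of finite type (Ref. 12).

We use the following known results.

**(F1)** (Hoffman, Ref. 13.) Let $Q$ be a polyhedron, and let $Q'\ne\emptyset$ be obtained from $Q$ by imposing finitely many affine equations and inequalities. On $Q$, the distance to $Q'$ is at most a constant times the largest violation of these conditions.

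**(F2)** (Gårding, Ref. 14.) The smallest eigenvalue associated with a hyperbolic polynomial is concave and positively homogeneous, hence superadditive.

**(F3)** (Refs. 15–16.) Let $q(t_1,t_2,s)$ be hyperbolic of degree $j$ in the direction $(0,0,1)$, with $q(0,0,1)=1$. Then $q=\det(t_1A+t_2H+sI)$ for some real symmetric $j\times j$ matrices $A,H$.

**(F4)** (See Ref. 17.) A semialgebraic family of nonempty sets indexed by $\varepsilon>0$ has a semialgebraic selection. For small $\varepsilon$, the selection is a convergent series in rational powers of $\varepsilon$ with a common denominator and with finitely many negative powers.

**(F5)** (Ref. 1, Theorem 2.1.) If WE is nonempty and compact, then, for each $v\in K$, every $f_i$ has bounded sublevel sets on $\{x\in X:g(x)\in v-K\}$.

We also need an elementary inequality. If $\psi$ is a polynomial of degree at most $D$ in $N$ variables and $0<\tau\le1$, then
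$$\text{every coefficient of }\psi\text{ has modulus at most }\ c_{D,N}\,\tau^{-D}\max_{[0,\tau]^N}|\psi|. \tag{4}$$
This follows by applying the equivalence of norms to $\psi(\tau\,\cdot)$.

## 2. Error Bounds for Convex Polynomial Cone Constraints

Fix $u\in\operatorname{int}K$. For a hyperbolicity cone, we take the direction in Definition 1.3. Put
$$\rho(x)=\min\{s\ge0:su-g(x)\in K\},\qquad \omega(x)=1+\|x\|.$$
The functions $\rho$ and $d$ are convex on $X$ and are Lipschitz functions of $g(x)$. Since $K$ contains a ball around $u$, we have $c^{-1}d\le\rho\le cd$.

We begin with a single polynomial.

**Proposition 2.1.** Let $\varphi$ be a polynomial of degree at most $k$ that is convex and nonnegative on a polyhedron $Q$. Suppose that $Z=\{x\in Q:\varphi(x)=0\}$ is nonempty. Then $Z=Q\cap\operatorname{aff}Z$ and
$$\operatorname{dist}(x,Z)\le c\,\omega(x)\varphi(x)^{1/k},\qquad\forall x\in Q.$$

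**Proof.** The set $Z$ is convex, so the polynomial $\varphi$ vanishes on $L=\operatorname{aff}Z$. This proves the first assertion.

Translate so that $0\in\operatorname{ri}Z$, and let $T$ be the polyhedral cone generated by $Q$. Choose $\delta\in(0,1]$ such that, within the closed ball of radius $\delta$, the set $Q$ agrees with $T$ and $Z$ agrees with $L$. Then $L\subset T$. By compactness, there is $c_0>0$ such that $\varphi\ge c_0$ on $\{w\in T\cap L^\perp:\|w\|=\delta\}$.

Let $x\in Q$ and $t=\delta/\omega(x)$. Write $tx=a+w$ with $a\in L$ and $w\in L^\perp$. Then $-a\in Z$, $w\in T$, and $\|w\|\le\delta$. Since $w/2$ is the midpoint of $tx$ and $-a$, convexity gives $0\le\varphi\le\varphi(x)$ on the segment $[0,w/2]$.

If $w\ne0$, apply (4) to $\psi(s)=\varphi(s\delta w/\|w\|)$ with $\tau=\|w\|/(2\delta)$. We obtain
$$c_0\le\psi(1)\le c\|w\|^{-k}\varphi(x).$$
Thus, in all cases, $t\operatorname{dist}(x,L)=\|w\|\le c\varphi(x)^{1/k}$. The conclusion follows from (F1). □

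The next result separates the directions in which sublevel sets are thin from those in which they are long. The subspace that does this is independent of the level.

**Proposition 2.2.** Let $B$ be a compact convex semialgebraic subset of a Euclidean space, with $0\in B$. Let $\sigma:B\to[0,+\infty)$ be continuous, convex, and semialgebraic, with $\sigma(0)=0$. Put $B_\varepsilon=\{y\in B:\sigma(y)\le\varepsilon\}$. For every $\theta>0$, there is a subspace $W$ such that:

(i) $\operatorname{dist}(y,W)\le c\,\sigma(y)^\theta$ for all $y\in B$.

(ii) For all $h\in W$ and $M>0$, the set $B_\varepsilon$ contains a translate of the segment $[0,M\varepsilon^\theta h]$ whenever $\varepsilon>0$ is small enough.

**Proof.** We may assume that $B$ spans the space. For $\varepsilon>0$, put
$$|a|_\varepsilon=\max\{\langle a,y-y'\rangle:y,y'\in B_\varepsilon\}.$$
For $0<t\le1$, convexity gives $tB_\varepsilon\subset B_{t\varepsilon}\subset B_\varepsilon$. Hence
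$$t|a|_\varepsilon\le|a|_{t\varepsilon}\le|a|_\varepsilon\le(\operatorname{diam}B)\|a\|. \tag{5}$$
As $B_\varepsilon=B$ for large $\varepsilon$, each $|\cdot|_\varepsilon$ is a norm. Define the subspaces
$$\mathcal A=\{a:|a|_\varepsilon=O(\varepsilon^\theta)\text{ as }\varepsilon\downarrow0\},\qquad W=\mathcal A^\perp.$$

(i) For $a\in\mathcal A$, a bound $|a|_\varepsilon\le c\varepsilon^\theta$ holds for all $\varepsilon>0$. Also, $|\langle a,y\rangle|\le|a|_\varepsilon$ when $\varepsilon>\sigma(y)$. Apply this to an orthonormal basis of $\mathcal A$ and let $\varepsilon\downarrow\sigma(y)$.

(ii) Fix $h\in W$, and let
$$\mu(\varepsilon)=\max\{\langle a,h\rangle:|a|_\varepsilon\le\varepsilon^\theta\}.$$
We show that $\mu(\varepsilon)\to0$. By (F4), there are maximizers of the form
$$a(\varepsilon)=\sum_{j=1}^J\varepsilon^{\theta_j}a_j+O(\varepsilon^\theta),$$
with fixed vectors $a_j$ and distinct exponents $\theta_j<\theta$. The sum may be empty. For each fixed $t\in(0,1]$, (5) gives
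$$|a(t\varepsilon)|_\varepsilon\le t^{-1}|a(t\varepsilon)|_{t\varepsilon}=O(\varepsilon^\theta).$$
Take $t=2^{-i}$, and estimate the remainder of the expansion by the last inequality in (5). This yields
$$\Big|\sum_{j=1}^J2^{-i\theta_j}\varepsilon^{\theta_j}a_j\Big|_\varepsilon=O(\varepsilon^\theta),\qquad i=0,\dots,J-1.$$
The Vandermonde matrix $(2^{-i\theta_j})$ is invertible and does not depend on $\varepsilon$. Therefore,
$$\varepsilon^{\theta_j}|a_j|_\varepsilon=O(\varepsilon^\theta),\qquad j=1,\dots,J.$$
If $\theta_j\le0$, it follows that $a_j\in\mathcal A$, so that $\langle a_j,h\rangle=0$. Only positive powers remain in $\langle a(\varepsilon),h\rangle$. Hence $\mu(\varepsilon)\to0$.

Once $M\mu(\varepsilon)\le1$, we have $\langle a,M\varepsilon^\theta h\rangle\le|a|_\varepsilon$ for every $a$. The right-hand side is the support function of the compact convex set $B_\varepsilon-B_\varepsilon$. Thus $M\varepsilon^\theta h\in B_\varepsilon-B_\varepsilon$. □

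For hyperbolic polynomials, every direction that is long at the scale $\varepsilon^{1/2}$ has a zero eigenvalue.

**Proposition 2.3.** Let $V$ be a Euclidean space, and let $q(y,s)$ be hyperbolic on $V\times R$ in the direction $(0,1)$. Denote by $\lambda(y)$ the smallest eigenvalue of $(y,0)$. Let $z$ be a linear functional with $\lambda\le z$ on $V$. Then there is a subspace $W\subset V$ such that $q(\cdot,0)$ vanishes on $W$ and
$$\operatorname{dist}(y,W)\le c\big(\|y\|\,|\lambda(y)|\big)^{1/2}\qquad\text{whenever } z(y)\le0. \tag{6}$$

**Proof.** Apply Proposition 2.2 with
$$B=\{y\in V:\|y\|\le1,\ z(y)\le0\},\qquad\sigma=-\lambda,\qquad\theta=1/2.$$
The function $\sigma$ is convex by (F2), and it is nonnegative on $B$ because $\lambda\le z$. Part (i) of that proposition and homogeneity give (6).

Let $h\in W$ and $M>0$. By part (ii), there are $\varepsilon\in(0,1]$ and $y\in B$ such that $y\pm\delta h\in B_\varepsilon$, where $\delta=M\sqrt\varepsilon$. By (F3),
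$$q(t_1y+t_2h,s)=\det(t_1A+t_2H+sI)$$
for some real symmetric matrices $A,H$. Let $\Lambda$ bound the moduli of all eigenvalues of points of $B\times\{0\}$. The matrices $S_\pm=A\pm\delta H+\varepsilon I$ have their eigenvalues in $[0,\Lambda+1]$.

Let $v$ be a unit eigenvector of $A$ for the eigenvalue $\lambda(y)\le0$. Then $v^TS_+v+v^TS_-v\le2\varepsilon$, and both terms are nonnegative. Consequently,
$$\|S_\pm v\|^2\le(\Lambda+1)\,v^TS_\pm v\le2(\Lambda+1)\varepsilon.$$
Since $S_+-S_-=2\delta H$, we get $\|Hv\|\le\sqrt{2(\Lambda+1)}/M$. Hence $H$ has an eigenvalue whose modulus is at most this number. The eigenvalues of $H$ are those of $(h,0)$, so they do not depend on $M$. Letting $M\to+\infty$, we conclude that $q(h,0)=0$. □

We can now prove the main result.

**Theorem 2.1.** Let $K$ in (P) be a hyperbolicity cone of degree $m$, and let $\alpha=\alpha(k,n,m)$ be given by (3). Then there is $c>0$ such that
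$$\operatorname{dist}(x,X_0)\le c\,(1+\|x\|)^{4k+1}\,d(x)^\alpha,\qquad\forall x\in X. \tag{7}$$

**Proof.** Put $G=-g$ and $\kappa=\max\{k,2\}$, and fix $x_0\in X_0$.

For a subspace $V\subset Y$, factor out the largest possible power of $s$:
$$\chi(y+su)=s^{m-j}q_V(y,s),\qquad (y,s)\in V\times R.$$
We call $j$ the rank of $V$. If $j\ge1$, then $q_V$ is hyperbolic of degree $j$ in the direction $(0,1)$. The eigenvalues of $y\in V$ consist of those given by $q_V$ and $m-j$ zeros.

We prove the following claim by induction on $j$.

*Claim.* Let $Q$ be a polyhedron with $X_0\subset Q\subset X$, and let $G(Q)$ lie in a subspace $V$ of rank $j$. Then there is an integer $N$ with $0\le N\le\min\{\dim Q,j\}$ such that
$$\operatorname{dist}(x,X_0)\le c\,\omega(x)^{b_N}\rho(x)^{\kappa^{-N}},\qquad\forall x\in Q, \tag{8}$$
where $b_N=1+4k(1-\kappa^{-N})$. If $k=1$, we can also require $N\le\max\{j-1,0\}$.

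Since $\operatorname{dist}(x,X_0)\le c\,\omega(x)$, both (7) and (8) are automatic where $\rho\ge1$. It follows that the claim for $Q=X$ and $V=Y$ implies the theorem.

If $j=0$, then $V\subset K$ and $Q=X_0$. If $j=k=1$, then $\rho$ is the positive part of an affine function on $Q$, and (F1) gives (8) with $N=0$. We may therefore assume that $j\ge1$, and that $j\ge2$ if $k=1$.

Let $\lambda$ be the smallest eigenvalue function of $q_V$. Then $K\cap V=\{\lambda\ge0\}$, and $\rho=\max\{0,-\lambda\circ G\}$ on $Q$. For every convex combination of points $x_i\in Q$, the $K$-convexity of $g$ gives
$$\Delta:=G\Big(\sum t_ix_i\Big)-\sum t_iG(x_i)\in K\cap V. \tag{9}$$
By (F2),
$$\lambda\Big(G\Big(\sum t_ix_i\Big)\Big)\ge\lambda\Big(\sum t_iG(x_i)\Big)\ge\sum t_i\lambda(G(x_i)). \tag{10}$$

*Case 1: $\eta=\lambda(G(\hat x))>0$ for some $\hat x\in Q$.* We use Robinson's argument (Ref. 18). For $x\in Q$, the point
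$$\frac{\eta x+\rho(x)\hat x}{\eta+\rho(x)}$$
is feasible by (10). Its distance from $x$ is at most $\rho(x)\|x-\hat x\|/\eta$. Thus (8) holds with $N=0$.

*Case 2: $\lambda\circ G\le0$ on $Q$.* By (10), $\lambda\le0$ on $\operatorname{conv}G(Q)$. Hence $\operatorname{conv}G(Q)\times\{0\}$ is disjoint from the open convex cone $\{(y,s)\in V\times R:s<\lambda(y)\}$, which contains $(0,-1)$. Separating these sets gives a linear functional $z$ on $V$ such that
$$z\ge\lambda\ \text{ on }V,\qquad z\circ G\le0\ \text{ on }Q.$$
Extend $z$ linearly to $Y$, and put $\varphi=-z\circ G$. This polynomial satisfies $0\le\varphi\le\rho$ on $Q$. It is convex on $Q$, because $z(\Delta)\ge\lambda(\Delta)\ge0$ in (9). Its zero set $Z$ in $Q$ contains $X_0$. By Proposition 2.1, $Z$ is the intersection of $Q$ with an affine subspace, and
$$\operatorname{dist}(x,Z)\le c\,\omega(x)\rho(x)^{1/k},\qquad\forall x\in Q. \tag{11}$$

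Apply Proposition 2.3 to $q_V$ and $z$. The resulting subspace $W$ has rank less than $j$, because $q_V(\cdot,0)$ vanishes on it. Moreover,
$$\operatorname{dist}(G(x),W)\le c\,\omega(x)^{k/2}\rho(x)^{1/2},\qquad\forall x\in Q. \tag{12}$$

We show next that the condition $G(x)\in W$ is affine on $Z$. If all the points $x_i$ in (9) belong to $Z$, then $z(\Delta)=0$. Hence $\lambda(\Delta)=0$, and (6) gives $\Delta\in W$. Thus the composition of $G$ with the quotient map $Y\to Y/W$ is affine on $Z$. It follows that
$$Q'=\{x\in Z:G(x)\in W\}$$
is again the intersection of $Q$ with an affine subspace. It contains $X_0$ by (12). By (F1),
$$\operatorname{dist}(x',Q')\le c\operatorname{dist}(G(x'),W),\qquad\forall x'\in Z. \tag{13}$$

The induction hypothesis applies to $Q'$ and $W$. It gives (8) on $Q'$ with an integer $N'\le\min\{\dim Q',j-1\}$, and with $N'\le j-2$ if $k=1$. If $Q'=Q$, we are done. Otherwise, $\dim Q'<\dim Q$, and it suffices to prove (8) on $Q$ with $N=N'+1$.

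Let $x\in Q$ with $\rho=\rho(x)\le1$, and write $\omega=\omega(x)$. Let $x'$ be the projection of $x$ onto $Z$, and let $x''$ be the projection of $x'$ onto $Q'$. Both points lie in the ball with center $x_0$ and radius $\|x-x_0\|$. On this ball, $G$ has Lipschitz constant at most $c\,\omega^{k-1}$. From (11) and (12),
$$\operatorname{dist}(G(x'),W)\le c\,\omega^{k/2}\rho^{1/2}+c\,\omega^k\rho^{1/k}\le c\,\omega^k\rho^{1/\kappa}.$$
Together with (11) and (13), this gives
$$\|x-x''\|\le c\,\omega^k\rho^{1/\kappa},\qquad \rho(x'')\le c\,\omega^{2k}\rho^{1/\kappa}.$$
Using (8) at $x''$, we obtain
$$\operatorname{dist}(x,X_0)\le c\,\omega^k\rho^{1/\kappa}+c\,\omega^{\,b_{N'}+2k\kappa^{-N'}}\rho^{\kappa^{-N'-1}}.$$
Since $\kappa\ge2$, both powers of $\omega$ are at most $b_{N'+1}$. This proves the claim. □

The exponent cannot be increased. The examples that show this are the familiar chains of powers; see Refs. 3, 8, and 19.

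**Proposition 2.4.** Let $k,n,m\ge1$, $\alpha=\alpha(k,n,m)$, $X=[0,1]^n$, and $K=S^m_+$. There are a map $g$ satisfying the standing assumptions and an index $\nu$ with the following properties. The coordinate $x_\nu$ vanishes on $X_0$, and, for each small $t>0$, some $x(t)\in X$ satisfies
$$x_\nu(t)=t,\qquad d(x(t))\le c\,t^{1/\alpha}.$$
In particular, (7) fails for every larger exponent. If $k\ge2$, the same holds for $K=R^m_+$.

**Proof.** Suppose first that $k\ge2$ or $m=1$, and let $\nu=\min\{n,m\}$. Take $g$ to be the vector, or the diagonal matrix, with entries
$$x_1^k,\quad x_2^k-x_1,\quad\dots,\quad x_\nu^k-x_{\nu-1},\quad0,\dots,0.$$
Feasibility means that $x_1=\dots=x_\nu=0$. Put $x_i(t)=t^{k^{\nu-i}}$ for $i\le\nu$, and set the other coordinates to zero. The only nonzero entry of $g(x(t))$ is $t^{k^\nu}$.

Now suppose that $k=1$ and $m\ge2$, and let $\nu=\min\{n,m-1\}$. Let $-g(x)$ be the matrix
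$$\begin{pmatrix}1&\xi^T\\ \xi&\operatorname{diag}(0,x_1,\dots,x_{\nu-1})\end{pmatrix},\qquad\xi=(x_1,\dots,x_\nu)^T,$$
padded with zeros. Again, feasibility means that $x_1=\dots=x_\nu=0$. Put $x_\nu=t$ and $x_{i-1}=\nu x_i^2$ for $2\le i\le\nu$, and set the other coordinates to zero. By the Schur complement, adding $\nu x_1^2=O(t^{2^\nu})$ to the displayed zero makes the matrix positive semidefinite. □

Proposition 2.2 also gives an exponent without hyperbolicity. Recall that the boundary of a semialgebraic convex cone lies in the zero set of a nonzero homogeneous polynomial.

**Theorem 2.2.** Let $K$ in (P) be semialgebraic. Suppose that a nonzero homogeneous polynomial $\chi$ of degree $m\ge1$ vanishes on the boundary of $K$. Then, on each bounded subset of $X$,
$$\operatorname{dist}(x,X_0)\le c\,d(x)^\alpha,\qquad\alpha=(km)^{-\min\{n,m\}}.$$

**Proof.** After intersecting $X$ with a large box, we may assume that it is bounded. Choose $u\in\operatorname{int}K$ and rescale $\chi$ so that $\chi(u)=1$. Put $D=km$, and write
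$$\chi(su-g(x))=\sum_{i=0}^mP_i(x)s^i,\qquad\deg P_i\le D,\quad P_m=1.$$
If $\rho(x)>0$, then $\rho(x)u-g(x)$ lies on the boundary of $K$. Hence this sum vanishes at $s=\rho(x)$.

Let $Q$ be a polyhedron with $X_0\subset Q\subset X$, and let $j$ be the least index such that $P_j$ is not identically zero on $Q$. Dividing by $\rho^j$, we get
$$|P_j(x)|\le c\,\rho(x),\qquad\forall x\in Q\setminus X_0. \tag{14}$$
We prove the bound on $Q$ with exponent $D^{-N}$ by induction on $N=\min\{\dim Q,m-j\}$. If $N=0$, then $Q=X_0$. Let $N\ge1$.

Suppose first that $P_j(\hat x)\ne0$ for some $\hat x\in X_0$. For $x\in Q\setminus X_0$, let $\tau\in(0,1]$ be the least number such that $x+\tau(\hat x-x)\in X_0$. By (14) and the convexity of $\rho$, the polynomial $t\mapsto P_j(x+t(\hat x-x))$ has modulus at most $c\rho(x)$ on $[0,\tau]$. Then (4) gives $|P_j(\hat x)|\le c\tau^{-D}\rho(x)$. Therefore,
$$\operatorname{dist}(x,X_0)\le\tau\operatorname{diam}Q\le c\,\rho(x)^{1/D},$$
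which is sufficient.

Now suppose that $P_j$ vanishes on $X_0$. Then (14) holds on all of $Q$. Translate so that $0\in X_0$, and apply Proposition 2.2 with $B=Q$, $\sigma=\rho$, and $\theta=1/D$. We show that $P_j$ vanishes on the resulting subspace $W$.

This is clear if $W=\{0\}$. Otherwise, let $h_1,\dots,h_w$ be a basis of $W$, and fix $M>0$. Average the segments given by Proposition 2.2(ii), with $wM$ in place of $M$. For small $\varepsilon$, this yields a point $y$ such that
$$y+\sum_it_ih_i\in B_\varepsilon,\qquad\forall t\in[0,M\varepsilon^{1/D}]^w.$$
By (14) and (4), the coefficients of $t\mapsto P_j(y+\sum t_ih_i)$ have modulus at most $cM^{-D}$ for small $\varepsilon$, with $c$ independent of $M$. Let $M\to+\infty$ and $\varepsilon\to0$. By Proposition 2.2(i), a subsequence of the points $y$ converges to a point of $W$. Hence $P_j$ vanishes on $W$.

The polyhedron $Q'=Q\cap W$ contains $X_0$. It has a smaller dimension and a larger index $j$ than $Q$. By (F1) and Proposition 2.2(i), the projection $x'$ of $x\in Q$ onto $Q'$ satisfies $\|x-x'\|\le c\rho(x)^{1/D}$. Consequently, $\rho(x')\le c\rho(x)^{1/D}$. The induction hypothesis at $x'$ completes the proof. □

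**Remark 2.1.**

(i) Consider the semi-infinite constraint $g(x,t)\le0$ for all $t\in[0,1]$. Suppose that $g$ is a polynomial, convex and of degree at most $k$ in $x$, and of degree at most $s\ge1$ in $t$. The boundary of the corresponding cone lies in the zero set of $y(0)\,y(1)\operatorname{disc}(y)$, which has degree $2s$. Theorem 2.2 gives the exponent $(2ks)^{-\min\{n,2s\}}$.

(ii) Hyperbolicity cannot be omitted from Theorem 2.1. For even $m\ge4$, take $K=\{(t,a,b):t\ge(a^m+b^m)^{1/m}\}$ and $g(x)=-(1,1,x)$ on $R$. The best exponent is then $1/m$. This agrees with Theorem 2.2 for $k=n=1$, but we do not claim that Theorem 2.2 is sharp in general.

## 3. Applications to Exact Penalization and Convergence Rates

In this section, $K$ and $\alpha$ are as in either Theorem 2.1 or Theorem 2.2. A penalty function is called *exact* if, for all sufficiently large $r$, its weakly efficient and efficient sets over $X$ are WE and E, respectively. For the penalty function (1), these two sets are denoted by $\mathrm{WE}_r$ and $\mathrm E_r$.

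The passage from an error bound to exactness is classical for one objective on a compact set (Ref. 2). The characterization (F5) makes it available for (P).

**Proposition 3.1.** Let WE be nonempty and compact, and fix $x_0\in X_0$. Then the set
$$\Omega=\{x\in X:d(x)\le1\text{ and }f_i(x)\le f_i(x_0)\text{ for some }i\}$$
is compact, and there is $c_1>0$ such that:

(i) For each $x\in X$ with $d(x)\le1$, some $\bar x\in X_0$ satisfies $f(\bar x)\le f(x)+c_1d(x)^\alpha e$.

(ii) $f(x_0)\le f(x)+c_1\max\{1,d(x)\}e$ for all $x\in X$.

In particular, (2) holds for every $\gamma\ge1$.

**Proof.** If $d(x)\le1$, then $g(x)\in cu-K$. Thus $\Omega$ is compact by (F5).

(i) If $x\notin\Omega$, take $\bar x=x_0$. If $x\in\Omega$, take the projection of $x$ onto $X_0$, and combine the error bound with the Lipschitz continuity of $f$ on bounded sets.

(ii) For $d(x)\le1$, this follows from the definition and compactness of $\Omega$. For $d(x)>1$, put $x'=x_0+(x-x_0)/d(x)$. Then $d(x')\le1$, so
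$$f_i(x_0)-c_1\le f_i(x')\le f_i(x_0)+\frac{f_i(x)-f_i(x_0)}{d(x)},\qquad i=1,\dots,l.$$
This gives (ii), and (2) follows for $\gamma\ge1$. □

In Proposition 3.1 of Ref. 1, condition (2) was obtained under the Slater condition. That assumption is not needed here.

**Theorem 3.1.** Consider (P).

(i) Let WE be nonempty and compact, and let $0<\gamma\le\alpha$. If (2) holds, then $p_\gamma$ is exact.

(ii) Let WE be nonempty and compact, and let $0<\gamma\le\alpha$. Then $f+r(d^\gamma+d)e$ is exact, whether or not (2) holds.

(iii) Let $K$ be a hyperbolicity cone of degree $m$, let $\alpha=\alpha(k,n,m)$, and let $f$ be polynomial of degree at most $k$. Then $f(x)+r(1+\|x\|)^{5k}d(x)^\alpha e$ is exact, with no assumption on WE.

**Proof.** Denote the penalty function by $\Phi$. It equals $f$ on $X_0$. It suffices to show that, for large $r$,
$$\text{for every }x\in X\setminus X_0,\text{ some }\bar x\in X_0\text{ satisfies }f(\bar x)<\Phi(x). \tag{15}$$
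Indeed, (15) excludes infeasible points from both solution sets. It also shows that a feasible point dominated by an infeasible $x$ is strictly dominated by the feasible point $\bar x$.

In (i) and (ii), the points with $0<d(x)\le1$ satisfy (15) when $r>c_1$, by Proposition 3.1(i). Let $d(x)>1$. In (i), condition (2) gives
$$\Phi(x)\ge(m_0+r-\bar r)e>f(x_0)$$
for large $r$. In (ii), Proposition 3.1(ii) gives $\Phi(x)>f(x_0)$ for $r>c_1$.

In (iii), let $\bar x$ be the projection of $x$ onto $X_0$. By (7),
$$\|f(\bar x)-f(x)\|\le c\,\omega(x)^{k-1}\|\bar x-x\|\le c\,\omega(x)^{5k}d(x)^\alpha.$$
Hence (15) holds for $r>c$. □

For larger orders, the convergence results of Ref. 1 acquire explicit rates.

**Theorem 3.2.** Let WE be nonempty and compact, and let $\gamma>\alpha$. If $\gamma<1$, assume also (2). Then there is a constant $c$ such that the following hold for all large $r$.

(i) The set $\mathrm{WE}_r$ is nonempty, and every $x_r\in\mathrm{WE}_r$ satisfies
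$$d(x_r)\le c\,r^{-1/(\gamma-\alpha)},\qquad\operatorname{dist}(x_r,X_0)\le c\,r^{-\alpha/(\gamma-\alpha)}. \tag{16}$$

(ii) If $\bar x_r$ is the projection of $x_r\in\mathrm{WE}_r$ onto $X_0$, then no $x\in X_0$ satisfies
$$f(x)<f(\bar x_r)-c\,r^{-\alpha/(\gamma-\alpha)}e.$$

(iii) Let $K$ be a hyperbolicity cone of degree $m$, and let $f$ be polynomial of degree at most $k$. Fix $x^*\in\mathrm E$, on which $c$ and the threshold for $r$ may now depend. Then there are points $x_r\in\mathrm E_r$ with
$$\operatorname{dist}\big(x_r,\{x\in\mathrm E:f(x)=f(x^*)\}\big)\le c\,r^{-\beta/(\gamma-\alpha)},\qquad\beta=\alpha(k,n,m+l).$$

**Proof.** (i) Condition (2) holds by assumption or by Proposition 3.1. Therefore, for large $r$, we have $p_\gamma(x,r)>f(x_0)$ for all $x\in X\setminus\Omega$. In particular, $\mathrm{WE}_r\subset\Omega$, and the set
$$\{x\in X:p_\gamma(x,r)\le f(x_0)\} \tag{17}$$
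is nonempty and compact. A minimizer over (17) of the sum of the components of $p_\gamma(\cdot,r)$ belongs to $\mathrm E_r\subset\mathrm{WE}_r$.

Let $x_r\in\mathrm{WE}_r$. The point $\bar x$ of Proposition 3.1(i) cannot strictly dominate $x_r$. Hence $r\,d(x_r)^\gamma\le c_1d(x_r)^\alpha$. This gives the first estimate in (16). The second follows from the error bound on $\Omega$.

(ii) By (16) and Lipschitz continuity, such a point $x$ would satisfy $f(x)<f(x_r)\le p_\gamma(x_r,r)$ if $c$ is large enough. This contradicts $x_r\in\mathrm{WE}_r$.

(iii) Take $x_0=x^*$, and choose $x_r\in\mathrm E_r$ in the set (17). Apply Theorem 2.1 to the constraint
$$(g(x),\,f(x)-f(x^*))\in-(K\times R^l_+).$$
This cone is the hyperbolicity cone of $\chi(y)t_1\cdots t_l$, which has degree $m+l$. Since $x^*$ is efficient, the new feasible set is $\{x\in\mathrm E:f(x)=f(x^*)\}$. Since $f(x_r)\le f(x^*)$, the new violation at $x_r$ is at most $c\,d(x_r)$. The points $x_r$ lie in $\Omega$, so (7) and (16) give the result. □

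Finally, both the threshold for exactness and the rate of approach to the feasible set are optimal.

**Corollary 3.1.** Fix $k,n,m,l\ge1$ and $\gamma>0$, and let $\alpha=\alpha(k,n,m)$. Consider all problems (P) with these parameters for which $K$ is a hyperbolicity cone of degree $m$, WE is nonempty and compact, and (2) holds. Then $p_\gamma$ is exact for every such problem if and only if $\gamma\le\alpha$. If $\gamma>\alpha$, there is such a problem with $K=S^m_+$ for which, when $r$ is large,
$$\operatorname{dist}(x_r,X_0)\ge c\,r^{-\alpha/(\gamma-\alpha)},\qquad\forall x_r\in\mathrm{WE}_r.$$

**Proof.** Sufficiency is Theorem 3.1(i). Let $\gamma>\alpha$. Take the constraint of Proposition 2.4, and put $f_i(x)=-x_\nu$ for every $i$. Since $X$ is compact, (2) holds, and $\mathrm{WE}=X_0$ is nonempty and compact.

For some $c_2>0$, every component of $p_\gamma(x(t),r)$ is at most $-t+c_2rt^{\gamma/\alpha}$. At
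$$t=(2c_2r)^{-\alpha/(\gamma-\alpha)},$$
this number equals $-t/2$. All the components of $p_\gamma$ coincide, so every $x_r\in\mathrm{WE}_r$ minimizes them. Its $\nu$th coordinate is therefore at least $t/2$, whereas this coordinate vanishes on $X_0$. □
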